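\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\tv}{TV}
\newcommand{\hmmd}{\widehat{\mmd^2}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumpt}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A sharp curse of dimensionality for maximum mean discrepancy
inference in parametric generative mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

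\begin{document}
\maketitle

\begin{abstract}
Procedures based on the maximum mean discrepancy (MMD) have errors of order
$n^{-1/2}$ when the error is measured by the MMD itself. We determine their
worst-case error in the bounded Wasserstein distance, for correctly specified
models with a fixed number of parameters. The models are mixtures of $m$ affine
images in $\R^d$, $d\ge2$, of an $r$-dimensional Gaussian or simplex-uniform
vector, with bounded and possibly singular linear parts. They contain Gaussian
mixtures and the laws of ReLU generators with uniform input and bounded output.
Put $\kappa=\min(r,d-1)$. For $m$ large enough, the minimum MMD estimator with a
Mat\'ern kernel of order $\nu$ has risk of exact order $n^{-1/(\kappa+2\nu)}$,
provided $\kappa+2\nu>2$. For any scale mixture of Gaussian kernels, any bounded
deterministic bandwidths and $m$ large enough, the risk is at least of order
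$n^{-1/\kappa}$, and the estimator is not uniformly consistent in total variation.
If $\kappa\ge3$, an inverse multiquadric kernel attains $n^{-1/\kappa}$, whereas a
different estimator attains $\sqrt{\log n/n}$. For every bounded continuous
kernel and $m\ge\kappa/2+3$, we also construct two laws of the model, at distance
at least of order $n^{-1/\kappa}$, that cannot be told apart by comparing the
usual MMD specification or comparison statistics with a deterministic threshold.
Distribution free tests attain this separation when $\kappa\ge3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model is a family $\Mc=\{P_\alpha,\ \alpha\in\Theta\}$, where
$P_\alpha$ is the law of $F(U;\alpha)$ for a known map $F$ and a random input $U$.
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from an unknown law $P$ on $\R^d$, with
empirical law $\Pb_n$. The likelihood of a generative model is usually
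unavailable, and it is often replaced by the maximum mean discrepancy
\citep{gretton2012}. For a bounded positive definite kernel $k$ with reproducing
kernel Hilbert space $\Hc$, this is
\[
\mmd(P,Q):=\|\mu_P-\mu_Q\|_{\Hc},\qquad \mu_P:=\int k(x,\cdot)\,\rmd P(x).
\]
Write $\mmd(P,\Mc):=\inf_{Q\in\Mc}\mmd(P,Q)$, and similarly for other distances.
The model is fitted by minimizing $\mmd(\Pb_n,P_\alpha)$
\citep{dziugaite2015,li2015,briol2019,cherief2022}. Its specification is tested
through $\mmd(\Pb_n,\Mc)$ \citep{key2021}. Two models are compared through the
difference of such quantities \citep{bounliphone2016}, in the spirit of
\citet{vuong1989}.

\citet{bruck2023} construct specification and comparison tests of this kind that
are asymptotically standard normal although the parameters are estimated. They
allow non-differentiable generators and work out a univariate ReLU network, whose
laws are finite mixtures of uniform laws. Their results hold for fixed $P$, and
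they leave local power and uniformity over $P$ for future work.

Uniform statements are easy if the error is measured by the MMD. When
$k(x,x)\le1$ for all $x$, every $P$ satisfies
\begin{equation}\label{eq:conc}
\E\mmd^2(\Pb_n,P)\le\frac1n,\qquad
\Pb\Big(\mmd(\Pb_n,P)>\frac{c_\gamma}{\sqrt n}\Big)\le\gamma,\qquad
c_\gamma:=1+\sqrt{2\log(1/\gamma)},
\end{equation}
the second bound being McDiarmid's inequality. But the kernel is chosen by the
statistician, who wants to know how far a fitted or accepted model can be from $P$
in a distance that does not depend on this choice. One may expect little loss if
the model is correct and has a fixed number of parameters. We show that the loss
is then of nonparametric size, and we compute it.

We work with mixtures of $m$ affine images in $\R^d$ of an $r$-dimensional latent
vector, with bounded linear parts. The error is measured by the bounded Wasserstein
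distance $W$; see Section~\ref{sec:models}. The rates are governed by
\[
\kappa:=\min(r,d-1).
\]
Our first contribution concerns the minimum MMD estimator. If $m$ exceeds a
constant that depends on the dimensions and on the type of kernel (and on $a$ in
the first line), its worst-case risk is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Kernel & Worst-case risk in $W$\\ \hline
Gaussian, fixed bandwidth & $\gtrsim n^{-a}$, for any prescribed $a>0$\\
Mat\'ern of order $\nu$, fixed bandwidth, $\kappa+2\nu>2$
 & $\asymp n^{-1/(\kappa+2\nu)}$\\
Any Gaussian scale mixture, deterministic bandwidths $\le1$
 & $\gtrsim n^{-1/\kappa}$\\
The inverse multiquadric kernel \eqref{eq:kstar}, $\kappa\ge3$
 & $\asymp n^{-1/\kappa}$\\ \hline
\end{tabular}
\end{center}
In all these cases the estimator is not uniformly consistent in total variation.
The loss is due to the method, because the same models can be estimated in $W$ at
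the rate $\sqrt{\log n/n}$. For example, fitting a Gaussian mixture in dimension
$d\ge3$ with the Laplace kernel has worst-case risk of order $n^{-1/d}$. This is
the rate of the empirical law, which uses no model at all.

Our second contribution concerns model specification and model comparison, and
applies to every bounded continuous kernel, even one that depends on $n$. If
$m\ge\kappa/2+3$, the model contains two laws at distance at least of order
$n^{-1/\kappa}$ under which the usual MMD statistics have nearly the same
distribution functions. For $\kappa\ge3$, this separation is attained by tests
whose level is guaranteed for every sample size.

The closest earlier work compares the MMD with Wasserstein distances.
\citet{vayer2023} prove H\"older inequalities between them on sets of regular
laws, and obtain obstructions for smooth kernels from discrete laws with matching
moments. \citet{colasanto2026} exclude dimension-free inequalities for power
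kernels and point configurations of growing size. Such obstructions do not bound
the risk of a minimizer from below. Two laws can be much closer than $n^{-1/2}$ in
MMD and still be ranked correctly, if the sampling noise is nearly orthogonal to
their difference. Our lower bound for the estimator rests on a further effect: the
minimizer spends mixture components on fitting noise and has too few left for the
signal.

The weakness of fixed kernels in growing dimension is studied by
\citet{ramdas2015} and \citet{domingo2021}, and that of restricted discriminators
by \citet{arora2017} and \citet{bai2019}. Here the dimension and the model are
fixed, and the exponent of $n$ is identified. \citet{heinrich2018} and
\citet{wu2020} obtain slow minimax rates for the mixing measure of a finite
mixture. Our loss concerns the law of the data, for which the minimax rate is
parametric up to a logarithm. We borrow moment matching from that literature, and
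our stacks of flat components are related to the parallel pancakes of
\citet{diakonikolas2017}. The bound for arbitrary kernels uses the classical
$L^2$ smoothing property of the Radon transform \citep{natterer1986}, applied to
the feature map.

Section~\ref{sec:framework} introduces the models and explains the mechanism on an
example. Section~\ref{sec:estimation} treats estimation, and
Section~\ref{sec:tests} treats specification and comparison tests.
Section~\ref{sec:conclusion} lists the limits of the results. The proofs are in
Appendix~\ref{app:proofs}, and the link with ReLU networks is in
Appendix~\ref{app:relu}.

\section{MMD-based inference for generative mixture models}\label{sec:framework}

\subsection{Models, distances and kernels}\label{sec:models}

The following assumption is in force throughout.

\begin{assumpt}\label{ass:model}
The integers $d\ge2$, $r\ge1$ and the number $R\ge2$ are fixed. The latent vector
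$Z\in\R^r$ is either standard Gaussian (the Gaussian case) or uniform on
$\{z\in[0,1]^r:\sum_iz_i\le1\}$ (the simplex case).
\end{assumpt}

A \emph{component} is the law of $b+AZ$, where the centre $b\in\R^d$ is arbitrary
and $A\in\R^{d\times r}$ has operator norm at most $R$. The matrix $A$ may have any
rank, so point masses are components. Let $\Gc_m$ be the set of mixtures of at
most $m$ components. It is a generative model with fewer than $m(d+dr+1)$
parameters.

In the Gaussian case with $r=d$, $\Gc_m$ consists of all $m$-component Gaussian
mixtures with covariance eigenvalues at most $R^2$. In the simplex case, $\Gc_m$
is a multivariate version of the ReLU model of \citet{bruck2023}. The laws of a
given ReLU architecture with uniform input and bounded output all lie in one
$\Gc_m$. Conversely, the elements of $\Gc_m$ are limits in total variation of the
laws of one architecture (Lemma~\ref{lem:relu}).

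Write $Pf:=\int f\,\rmd P$ and $\tv(P,Q):=\sup_E|P(E)-Q(E)|$. The bounded
Wasserstein distance is
\[
W(P,Q):=\sup\big\{Pf-Qf:\ |f(x)-f(y)|\le\min(|x-y|,1)\text{ for all }x,y\big\}.
\]
It is at most the usual distance $W_1$, so our lower bounds also hold for $W_1$.
The two distances are equivalent for laws on a fixed bounded set.

For estimation we use the following class of kernels.

\begin{assumpt}\label{ass:kernel}
The kernel is $k(x,y)=K((x-y)/\beta)$. Here the bandwidth $\beta\in(0,1]$ is
deterministic and may depend on $n$, and
\[
K(x)=\int\exp\Big(-\frac{|x|^2}{4t^2}\Big)\Lambda(\rmd t)
\]
for a fixed probability measure $\Lambda$ on $(0,\infty)$.
\end{assumpt}

By \citet{schoenberg1938}, these profiles $K$ are, up to additive and
multiplicative constants, all the non-constant continuous radial profiles that are
positive definite in every dimension. Let $\Lambda_\beta$ be the image of
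$\Lambda$ under $t\mapsto\beta t$. There are three main examples.
\begin{itemize}
\item A point mass $\Lambda$ gives a Gaussian kernel.
\item If $t^2$ has the Gamma law with shape $\nu>0$, then $K$ is the Mat\'ern
kernel of order $\nu$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x|}$. Both
$\Lambda((0,t])$ and $\Lambda([t/2,t])$ are of order $t^{2\nu}$ on any bounded
range of $t$.
\item If $1/(4t^2)$ has the Gamma law with shape $1/4$, then
$K(x)=(1+|x|^2)^{-1/4}$, and $\Lambda([t/2,t])$ is of order $t^{-1/2}$ for
$t\ge1$. The bandwidth $\beta=n^{-1/\kappa}$ gives
\begin{equation}\label{eq:kstar}
k_n^\star(x,y):=\big(1+n^{2/\kappa}|x-y|^2\big)^{-1/4}.
\end{equation}
\end{itemize}

A \emph{minimum MMD estimator} is any estimator $\hat P_n$ with values in $\Gc_m$
such that
\[
\mmd(\Pb_n,\hat P_n)\le\mmd(\Pb_n,\Gc_m)+1/n .
\]
The tolerance only serves to ensure existence. All our bounds hold for every such
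estimator, including exact minimizers.

\subsection{An illustrative example}\label{sec:example}

For $u\in\R$, let the \emph{sheet} $S_u$ be the law of
$(Z_1,\dots,Z_\kappa,0,\dots,0,u)\in\R^d$. It is a flat $\kappa$-dimensional
component at height $u$. Let $B$ be a component carried by a line at height one,
with spread of the order of the bandwidth. For small $\tau$ and $h$, consider
\begin{equation}\label{eq:truth}
P=(1-\tau)B+\tau\bar S,\qquad \bar S:=\frac1{m-1}\sum_{j=1}^{m-1}S_{jh}.
\end{equation}
This law is easy to recognize, since the sample displays the $m-1$ heights exactly.
We now describe informally why the MMD does not recover it.

An estimate whose error in $W$ is much smaller than $h$ needs one component for
each sheet. Only one component remains for $B$, and one component cannot follow
the sampling fluctuations of the observations drawn from $B$. The MMD between such
an estimate and the data is therefore at least of order $n^{-1/2}$.

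Alternatively, one can replace the stack $\bar S$ by a few sheets whose heights
have the same first moments. The part of the kernel with a scale $t$ much larger
than $h$ hardly notices the change. The part with scale $t\le h$ notices it, but
two points of a sheet are within distance $t$ only with probability of order
$t^\kappa$. The replacement thus costs at most of order $h^\kappa$ in squared MMD.
The components saved can fit the fluctuations along $B$, which gains an amount of
order $1/n$. The minimizer prefers this second option once $h$ is below a small
multiple of $n^{-1/\kappa}$.

\section{Asymptotic behavior of minimum MMD estimators}\label{sec:estimation}

\subsection{A lower bound for radial kernels}

The smoothness of the kernel enters through the condition
\begin{equation}\label{eq:smooth}
\Lambda_\beta((0,t])\le C_0\,t^{2\nu}\quad\text{for all }t>0 .
\end{equation}
With $\nu=0$ and $C_0=1$, it holds for every profile and every bandwidth.

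\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:kernel} hold. Fix $\nu\ge0$ and $\delta\in(0,1)$, and put
$s:=\kappa+2\nu$. There exist $m_0$ and $c_0>0$, depending only on
$(d,r,\Lambda,\nu,\delta)$, such that for all $m\ge m_0$ and $C_0>0$ there are
$c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every
$\beta\in(0,1]$ satisfying \eqref{eq:smooth}, there is a law $P\in\Gc_m$ under
which, with probability at least $1-\delta$, both statements below hold.
\begin{enumerate}
\item $\mmd(\Pb_n,\Gc_{m_0})\le c_0/(2\sqrt n)$.
\item $\mmd(\Pb_n,Q)\ge c_0/\sqrt n$ for every $Q\in\Gc_m$ such that
$W(Q,P)\le c\,n^{-1/s}$ or $\tv(Q,P)\le c$.
\end{enumerate}
On this event, every minimum MMD estimator satisfies
\[
W(\hat P_n,P)>c\,n^{-1/s}\qquad\text{and}\qquad\tv(\hat P_n,P)>c .
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. The theorem is also a statement about
model selection with estimated parameters. If $m>m_0$, the smaller model
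$\Gc_{m_0}$ is misspecified. Yet it fits the data strictly better than every
accurate member of the correct model.

\begin{rem}\label{rem:compact}
In the proof, $P$ and the element of $\Gc_{m_0}$ used in statement 1 have their
centres in a ball that does not depend on $n$. The conclusion about $\hat P_n$
therefore also holds for a sufficiently large compact parameter set. In the
Gaussian case with $r\ge d$, it also holds for a law $P$ with positive definite
covariances. See the end of Appendix~\ref{app:lower}.
\end{rem}

\subsection{Matching upper bounds and exact rates}

The upper bounds come from a deterministic inequality. It requires neither
identifiability nor any separation of the components.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:kernel} hold. Suppose that, for some $h\in(0,1]$, $a>2$
and $c_1>0$,
\begin{equation}\label{eq:rough}
t^\kappa\,\Lambda_\beta([t/2,t])\ge\frac{c_1}{n}\Big(\frac th\Big)^{a}
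\quad\text{for all }t\in[h,1].
\end{equation}
Then there is a constant $C$, depending only on $(d,r,R,m,a,c_1)$, such that
\[
W(P,Q)\le C\,h\,\big\{1+\sqrt n\,\mmd(P,Q)\big\}\qquad\text{for all }P,Q\in\Gc_m .
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. For a sequence of minimum MMD
estimators, put
\[
\Rc_n:=\sup_{P\in\Gc_m}\E_PW(\hat P_n,P).
\]

\begin{cor}\label{cor:rates}
Each statement below holds as $n\to\infty$ for every fixed $m\ge m_0$, where $m_0$
depends on $(d,r,\Lambda)$, and also on $a$ in statement 1.
\begin{enumerate}
\item Let $a>0$. A Gaussian kernel with fixed bandwidth gives
$\Rc_n\gtrsim n^{-a}$.
\item If $\kappa+2\nu>2$, a Mat\'ern kernel of order $\nu$ with fixed bandwidth
gives $\Rc_n\asymp n^{-1/(\kappa+2\nu)}$.
\item For any profile and any bandwidths allowed by Assumption~\ref{ass:kernel},
\[
\Rc_n\gtrsim n^{-1/\kappa}\qquad\text{and}\qquad
\liminf_{n\to\infty}\ \sup_{P\in\Gc_m}\E_P\tv(\hat P_n,P)>0 .
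\]
\item If $\kappa\ge3$, the kernel $k^\star_n$ gives $\Rc_n\asymp n^{-1/\kappa}$.
\end{enumerate}
The upper bounds in statements 2 and 4 hold for every $m$.
\end{cor}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} with $\delta=1/2$. Indeed,
\eqref{eq:smooth} holds with every $\nu$ for a fixed Gaussian kernel, with the
order $\nu$ for a fixed Mat\'ern kernel, and with $\nu=0$ in general. Condition
\eqref{eq:rough} holds for the Mat\'ern kernel with $a=\kappa+2\nu$ and
$h=n^{-1/a}$. It holds for $k_n^\star$ with $a=\kappa-1/2$ and $h=n^{-1/\kappa}$.
Finally, $\mmd(\hat P_n,P)\le2\mmd(\Pb_n,P)+1/n$, so
$\sqrt n\,\E\mmd(\hat P_n,P)\le3$ by \eqref{eq:conc}. Now apply
Theorem~\ref{thm:upper}.
\end{proof}

The same argument gives these upper bounds when the minimization is over any
subset of $\Gc_m$ that contains $P$, for instance a ReLU architecture with bounded
output. The rates should be compared with the following benchmark, which is a
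routine application of the method of \citet{yatracos1985}.

\begin{prop}\label{prop:benchmark}
For every $m$, there are estimators $\tilde P_n$ with
$\sup_{P\in\Gc_m}\E_PW(\tilde P_n,P)\lesssim\sqrt{\log n/n}$.
\end{prop}

Gaussian mixtures can be estimated at the rate $n^{-1/2}$, up to logarithms, even
in total variation \citep{ashtiani2020}.

\begin{rem}\label{rem:lipschitz}
Let $3\le r<d$. Then $n^{-1/\kappa}=n^{-1/r}$ is the rate of the empirical law in
dimension $r$ \citep{dudley1969,fournier2015}. Moreover, Theorem~\ref{thm:upper}
then holds with $\Gc_m$ replaced by the laws of all $R$-Lipschitz generators on
$[0,1]^r$; see the end of Appendix~\ref{app:upper}. Thus, in the worst case, the
minimum MMD estimator gains nothing from the finite dimension of the model. For
$r\ge d\ge4$, the best rate improves on that of the empirical law by exactly one
dimension. For $\kappa\le2$, statement 2 of Corollary~\ref{cor:rates} gives
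exponents arbitrarily close to $1/2$.
\end{rem}

\section{Asymptotic behavior of MMD-based tests for model specification and
comparison}\label{sec:tests}

\subsection{A lower bound for arbitrary kernels}

We now drop Assumption~\ref{ass:kernel} and consider two fully specified models
$P_1$ and $P_2$. If their embeddings can be computed, the natural statistics for
testing $P_1$ and for comparing $P_1$ with $P_2$ are
\[
T_1:=\mmd^2(\Pb_n,P_1),\qquad T_2:=\mmd^2(\Pb_n,P_1)-\mmd^2(\Pb_n,P_2).
\]
Otherwise one simulates independent samples $(Y_i^{(l)})_{i\le n}$ from $P_l$,
$l\in\{1,2\}$, and computes the $U$-statistics
\[
\hmmd_l:=\frac1{n(n-1)}\sum_{i\ne j}
\big\{k(X_i,X_j)-2k(X_i,Y_j^{(l)})+k(Y_i^{(l)},Y_j^{(l)})\big\}.
\]
The corresponding statistics are $T_3:=\hmmd_1$ and $T_4:=\hmmd_1-\hmmd_2$.

\begin{thm}\label{thm:allkernels}
Let $m\ge\kappa/2+3$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending
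only on $(d,r,\delta)$, with the following property. For every $n\ge n_0$ and
every bounded continuous kernel $k$ on $\R^d$, there are $P_1,P_2\in\Gc_m$ such
that
\[
W(P_1,P_2)\ge c\,n^{-1/\kappa},\qquad \tv(P_1,P_2)\ge c,
\]
and, for each $T\in\{T_1,T_2,T_3,T_4\}$,
\[
\sup_{t\in\R}\big|\Pb_{X\sim P_1}(T>t)-\Pb_{X\sim P_2}(T>t)\big|\le\delta .
\]
The same holds with $P_1,P_2$ generated by ReLU networks with input uniform on
$[0,1]^r$, whose architecture depends only on $(d,r)$.
\end{thm}

The proof is in Appendix~\ref{app:allkernels}. A specification test that rejects
$P_1$ when $T_1$ or $T_3$ exceeds a deterministic threshold has power at most its
level plus $\delta$. This includes the test that uses the exact null quantile.
Selecting the model with the smaller estimated MMD has error probabilities that
add up to at least $1-\delta$. In contrast, the likelihood ratio test of $P_1$
against $P_2$ has exponentially small errors, because $\tv(P_1,P_2)\ge c$.

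\subsection{Distribution free tests that attain the bound}

Fix a level $\gamma\in(0,1)$, and let $c_\gamma$ be as in \eqref{eq:conc}. The
following tests use the standard concentration threshold. Their power is due to
the choice of kernel.

\begin{thm}\label{thm:tests}
Let $\kappa\ge3$ and use the kernel $k_n^\star$. Let $\Mc_1,\Mc_2\subset\Gc_m$ be
arbitrary non-empty models. There is a constant $C$, depending only on
$(d,r,R,m)$, such that the following holds for every $n$.
\begin{enumerate}
\item Reject $\Mc_1$ when $\sqrt n\mmd(\Pb_n,\Mc_1)>c_\gamma$. This happens with
probability at most $\gamma$ if $P\in\Mc_1$. It happens with probability at least
$1-\gamma$ if $P\in\Gc_m$ and $W(P,\Mc_1)>Cc_\gamma n^{-1/\kappa}$.
\item Declare $\Mc_1$ better than $\Mc_2$ when
$\sqrt n\{\mmd(\Pb_n,\Mc_2)-\mmd(\Pb_n,\Mc_1)\}>2c_\gamma$. This happens with
probability at most $\gamma$ for every $P$ with $\mmd(P,\Mc_1)\ge\mmd(P,\Mc_2)$.
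It happens with probability at least $1-\gamma$ if $P\in\Mc_1$ and
$W(P,\Mc_2)>Cc_\gamma n^{-1/\kappa}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:tests}. Hence, for $\kappa\ge3$ and
$m\ge\kappa/2+3$, the best separation that one kernel can guarantee for all pairs
in $\Gc_m$, by thresholding $T_1$ or $T_2$, is of exact order $n^{-1/\kappa}$.

\section{Conclusion and Outlook}\label{sec:conclusion}

The dimension-free rate of MMD procedures does not carry over to the Wasserstein
distance, even in correctly specified parametric models. For generative mixtures
with enough components and $\kappa\ge3$, the best rate is $n^{-1/\kappa}$, both
for estimation with radial kernels and for threshold tests with arbitrary kernels.
The usual kernels with fixed bandwidth give slower estimators.

The results have the following limits. They are worst-case statements: the least
favorable law depends on $n$ and has flat or nearly flat components. They do not
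contradict asymptotic normality at a fixed regular parameter.
Theorem~\ref{thm:lower} requires a number of components that depends on the kernel
profile. It concerns the mixture models $\Gc_m$, and we do not prove it for fully
connected networks with free weights. In Theorem~\ref{thm:allkernels}, the pair of
laws is chosen after the kernel. This is unavoidable, since a kernel tailored to a
known pair can imitate the likelihood ratio test. Studentized statistics and
data-dependent kernels or thresholds are not covered.

The estimator in Proposition~\ref{prop:benchmark} minimizes a maximum of MMDs over
polynomially many rank-one kernels. Optimizing over kernels, as in MMD GANs
\citep{li2017}, can therefore remove the loss. It would be useful to know which
tractable families of kernels do so.

\appendix
\section{Proofs}\label{app:proofs}

The letters $C,C',c'$ denote positive constants that may change from line to line.
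They never depend on $n$, $h$, $t$ or $\beta$. For a function $g$ on $\R^d$ and a
scale $t>0$, put $g_t(x):=t^{-d}g(x/t)$. Let $\varphi$ be the standard Gaussian
density. For a finite signed measure $\sigma$, define
\[
\|\sigma\|_t^2:=\iint e^{-|x-y|^2/(4t^2)}\,\rmd\sigma(x)\,\rmd\sigma(y)
=(4\pi t^2)^{d/2}\,\|\varphi_t*\sigma\|_{L^2}^2 .
\]
The norm $\|\varphi_t*\sigma\|_{L^2}$ is non-increasing in $t$. Under
Assumption~\ref{ass:kernel}, it follows that for every $t>0$,
\begin{equation}\label{eq:scale}
\mmd^2(P,Q)=\int\|P-Q\|_u^2\,\Lambda_\beta(\rmd u)
\ge2^{-d}\Lambda_\beta([t/2,t])\,\|P-Q\|_t^2 .
\end{equation}

\subsection{Three lemmas on single components}

\begin{lem}\label{lem:smallball}
For $p\in(0,1)$ and an integer $j\ge1$, there is a constant $C(p,j)$, depending
also on $r$, with the following property. If $\xi=b+a^\top Z$ and
$\Pb(|\xi|\le t)\ge p$ for some $t>0$, then $\E|\xi|^j\le C(p,j)\,t^j$.
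\end{lem}

\begin{proof}
If $a\ne0$, integrating first over the coordinate with the largest $|a_i|$ gives
$\Pb(|\xi|\le t)\le Ct/|a|$. Hence $|a|\le Ct/p$. By Markov's inequality, the
events $\{|\xi|\le t\}$ and $\{|Z|\le2\E|Z|/p\}$ intersect. Hence
$|b|\le t+2|a|\,\E|Z|/p$. The claim follows because $Z$ has all moments.
\end{proof}

\begin{lem}\label{lem:gap}
Suppose that Assumption~\ref{ass:kernel} and \eqref{eq:smooth} hold. Let $L$ be an
integer with $2L>s=\kappa+2\nu$. Let $\vartheta,\vartheta'$ be probability
measures on $[0,H]$ with the same moments up to order $L-1$. Then
\[
\mmd^2\Big(\int S_u\,\vartheta(\rmd u),\int S_u\,\vartheta'(\rmd u)\Big)
\le C\,C_0\,H^s,
\]
where $C$ depends only on $(d,r,\nu,L)$.
\end{lem}

\begin{proof}
The difference $\sigma$ of the two laws is a product measure, and the Gaussian
kernel is a product kernel. So $\|\sigma\|_t^2$ is a product. The factor of the
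first $\kappa$ coordinates is at most $Ct^\kappa$, because $(Z_1,\dots,Z_\kappa)$
has a bounded density. The zero coordinates contribute a factor one. The factor of
the last coordinate is
\[
\E\big|(\hat\vartheta-\hat\vartheta')\big(\xi/(\sqrt2t)\big)\big|^2,
\qquad\xi\sim\Nc(0,1).
\]
By Taylor's formula,
$|(\hat\vartheta-\hat\vartheta')(\omega)|\le2\min(1,|H\omega|^L)$. Therefore
$\|\sigma\|_t^2\le Ct^\kappa\min(1,H/t)^{2L}$. Integrate this bound against
$\Lambda_\beta$. By \eqref{eq:smooth}, the range $t\le H$ contributes at most
$CC_0H^s$, and the range $2^iH<t\le2^{i+1}H$ contributes at most
$CC_0H^s2^{i(s-2L)}$. The sum over $i\ge0$ converges.
\end{proof}

The next lemma gives a polynomial identity that every single component satisfies.
Fix a unit vector $v\in\R^r$ with distinct non-zero coordinates, and put
$V:=v^\top Z$.

\begin{lem}\label{lem:relation}
Let $\lambda>0$. There are functions $g=(g^{0},\dots,g^{J})$ on $\R$, each a
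polynomial times $e^{-\lambda y^2}$, and a homogeneous polynomial $\Pi$ on
$\R^{J+1}$ such that:
\begin{enumerate}
\item[(i)] $\Pi\big(w\,\E g(b+a^\top Z)\big)=0$ for all $w\ge0$, $b\in\R$ and
$a\in\R^r$;
\item[(ii)] the function $g_*:=\nabla\Pi(\E g(V))^\top g$ satisfies $\E g_*(V)=0$
and $\E g_*(V)^2>0$.
\end{enumerate}
\end{lem}

\begin{proof}
In the Gaussian case, take $g^j(y)=y^je^{-\lambda y^2}$ for $0\le j\le3$, and
\[
\Pi(M)=M_0^2M_3-3M_0M_1M_2+2M_1^3 .
\]
A Gaussian law or a point mass, weighted by $e^{-\lambda y^2}$, is a multiple of a
law of the same kind. Its third central moment vanishes, which is (i). Moreover,
$\partial\Pi/\partial M_3=M_0^2$ is non-zero at $\E g(V)$.

In the simplex case, let $g^j$ be the $r$-th derivative of $y^je^{-\lambda y^2}$
for $0\le j\le2r+2$, and let $\Pi(M)=\det(M_{i+j})_{0\le i,j\le r+1}$. Put
$t_0=b$ and $t_i=b+a_i$. The Hermite--Genocchi formula \citep{deboor2005} states
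that $\E G^{(r)}(b+a^\top Z)=r!\,[t_0,\dots,t_r]G$ for smooth $G$, where the
bracket denotes the divided difference. This divided difference vanishes on smooth
multiples of $\prod_i(y-t_i)$. So the coefficient vector of $\prod_i(y-t_i)$ is in
the null space of the Hankel matrix, which proves (i). For $V$, the knots $t_i$
are distinct. Then $\E g^j(V)=\sum_{i=0}^rc_it_i^j$ with all $c_i\ne0$. By the
Vandermonde factorization, the leading minor of order $r+1$ is non-zero. This
minor is $\partial\Pi/\partial M_{2r+2}$.

In both cases the $g^j$ are linearly independent, so $g_*$ is a non-zero analytic
function. Since $V$ has a density, $\E g_*(V)^2>0$. Euler's identity and (i) give
$\E g_*(V)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (lower bound for estimation)}
\label{app:lower}

Fix an even integer $L>s$. Let $B$ be the law of $e_d+\beta Ve_1$, where
$e_1,\dots,e_d$ is the standard basis. Let $P$ be the law \eqref{eq:truth}, with
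$\tau\in(0,1/2]$ and $h=c_hn^{-1/s}$, $c_h\in(0,1]$. The order in which constants
are chosen matters. Step 2 produces $c_0$, which does not depend on
$(m,\tau,c_h)$. Step 3 then chooses $\tau$ and $m_0$, and finally $c_h$ for each
$m$.

\medskip\noindent\emph{Step 1: an accurate mixture has only one free component.}
Put $p:=\tau/(2m)$, and choose $\varepsilon\in(0,1]$ with
$C(p,1)\varepsilon<1/2$. Call $Q\in\Gc_m$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
Q(|x_d-jh|\le\varepsilon h)\ge p\qquad\text{for }j=1,\dots,m-1 .
\end{equation}
Put $c:=p\varepsilon c_h$. We have $P(x_d=jh)>2p$, so $\tv(Q,P)\le c$ implies
\eqref{eq:accurate}. So does $W(Q,P)\le cn^{-1/s}=p\varepsilon h$, as the test
function $\max(\varepsilon h-|x_d-jh|,0)$ shows.

Let $Q$ be accurate. For each $j$, some component $D_j$ of $Q$ gives mass at least
$p$ to the $j$-th slab in \eqref{eq:accurate}. By Lemma~\ref{lem:smallball}, the
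mean of $x_d$ under $D_j$ differs from $jh$ by less than $h/2$. Hence
$D_1,\dots,D_{m-1}$ are distinct. The same lemma bounds their $L$-th moments.
Therefore
\begin{equation}\label{eq:structure}
Q=wD+\sum_{j=1}^{m-1}w_jD_j,\qquad \int x_d^L\,\rmd D_j=O(h^L)=O(1/n),
\end{equation}
where $D$ is a single component and $w\in[0,1]$. Here and in Step 2, the constants
in $O(\cdot)$ may depend on $(m,\tau,c_h)$, but not on $n$, $\beta$ or $Q$.

\medskip\noindent\emph{Step 2: accurate mixtures leave a residual of order
$n^{-1/2}$.}
Use the coordinates $y=(x-e_d)/\beta$, in which the kernel is $K(y-y')$. Write
$y=(y_1,y_\perp)$ with $y_\perp=(y_2,\dots,y_d)$, and note that
$x_d=1+\beta y_d$. Under $B$, we have $y_\perp=0$ and $y_1\sim V$.

Choose $t_*$ with $\Lambda([t_*/2,t_*])>0$, and put $\lambda:=1/(16t_*^2)$. Let
$f$ be a polynomial times $\exp(-\sum_i\lambda_iy_i^2)$, with all
$\lambda_i\in(0,4\lambda]$. Its Fourier transform shows that
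$f=\varphi_{t_*}*f^\sharp$ for some $f^\sharp\in L^2$. The Cauchy--Schwarz
inequality and \eqref{eq:scale}, applied in the coordinates $y$, give
\begin{equation}\label{eq:dual}
|Qf-\Pb_nf|\le C_f\mmd(\Pb_n,Q).
\end{equation}
Define
\[
\omega_0:=(1+\beta y_d)^Le^{-\lambda|y_\perp|^2},\qquad
\omega:=1-(1-\omega_0)^4 .
\]
Uniformly in $\beta\in(0,1]$, we have $0\le\omega_0\le C$,
$|\omega|\le C\omega_0$ and $|1-\omega|\le C|y_\perp|^4$. With $g$ from
Lemma~\ref{lem:relation}, we use the test functions
\[
F_0:=e^{-\lambda y_1^2}\omega_0,\qquad F_1:=|y_\perp|^2F_0,\qquad
f^j:=g^j(y_1)\,\omega\quad(0\le j\le J).
\]
They are linear combinations, with bounded coefficients, of finitely many fixed
functions of the type above. So \eqref{eq:dual} holds for all of them with a
constant that depends only on $(d,r,\Lambda,L)$. Each of them is also bounded in
absolute value by $Cx_d^L$. By \eqref{eq:structure}, the components $D_j$
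contribute $O(1/n)$ to their integrals under $Q$. Likewise, the observations drawn
from $\bar S$ contribute $O(1/n)$ to their integrals under $\Pb_n$.

Let $I$ be the set of indices of the observations drawn from $B$. For $i\in I$,
let $V_i$ be the coordinate $y_1$ of $X_i$. Put
$\hat M:=n^{-1}\sum_{i\in I}g(V_i)$. Its law does not depend on $\beta$, $h$ or
$m$, and its mean is $(1-\tau)\E g(V)$. By Lemma~\ref{lem:relation} and the delta
method, $\sqrt n\,\Pi(\hat M)$ converges in law to a centered normal variable with
variance
\begin{equation}\label{eq:var}
(1-\tau)^{2\deg\Pi-1}\,\E g_*(V)^2\ \ge\ 2^{1-2\deg\Pi}\,\E g_*(V)^2=:\sigma_*^2>0 .
\end{equation}
Moreover, the event
\[
\Omega_n:=\Big\{\frac1n\sum_{i\in I}e^{-\lambda V_i^2}
\ge\frac14\E e^{-\lambda V^2}\Big\}
\]
has probability tending to one.

Work on $\Omega_n$ with $n$ large. Let $Q$ be accurate with
$\mmd(\Pb_n,Q)\le n^{-1/2}$. Since $F_1$ vanishes when $y_\perp=0$,
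\eqref{eq:dual} gives
\[
wDF_0\ge c',\qquad wDF_1=O(n^{-1/2}).
\]
As $F_0$ is bounded, $w$ is bounded away from zero. Hence $DF_0\ge c'$ and
$DF_1=O(n^{-1/2})$. Markov's inequality for the measure $F_0\,\rmd D$ now shows
that $D(|y_\perp|\le C'n^{-1/4})$ is bounded away from zero for some $C'$. Each
coordinate of $y_\perp$ is an affine function of $Z$ under $D$. So
Lemma~\ref{lem:smallball} gives $\int|y_\perp|^4\rmd D=O(1/n)$. We may therefore
replace $\omega$ by $1$ in $Df^j$, at a cost $O(1/n)$. Put
$M:=w\int g(y_1)\,\rmd D$. Applying \eqref{eq:dual} to the $f^j$, we obtain
\[
|M-\hat M|\le C_1\mmd(\Pb_n,Q)+O(1/n).
\]
By Lemma~\ref{lem:relation}(i), $\Pi(M)=0$. Both $M$ and $\hat M$ have norm at
most $\sup|g|$. Consequently,
\begin{equation}\label{eq:residual}
|\Pi(\hat M)|\le C_2\mmd(\Pb_n,Q)+O(1/n),
\end{equation}
where $C_1$ and $C_2$ depend only on $(d,r,\Lambda,L)$.

Choose $c_0\in(0,1]$ such that
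$\Pb(|\Nc(0,\sigma_*^2)|\le2C_2c_0)<\delta/4$. This choice does not involve
$(m,\tau,c_h)$. Fix any values of these three constants. By \eqref{eq:var}, for
large $n$ the event
$\Omega_n\cap\{\sqrt n\,|\Pi(\hat M)|>2C_2c_0\}$ has probability at least
$1-\delta/2$. On this event and for large $n$, \eqref{eq:residual} gives
$\mmd(\Pb_n,Q)\ge c_0/\sqrt n$. The same bound is trivial for accurate $Q$ with
$\mmd(\Pb_n,Q)>n^{-1/2}$. Together with Step 1, this proves statement 2 with
probability at least $1-\delta/2$.

\medskip\noindent\emph{Step 3: a smaller mixture fits better.}
Cut the real line into $N$ intervals of equal probability under the law of $V$.
Let $B_1,\dots,B_N$ be the corresponding conditional laws of $B$, so that
$B=N^{-1}\sum_jB_j$. Let $\hat p_j$ be the fraction of the sample drawn from
$B_j$, and $\hat p_0$ the fraction drawn from $\bar S$. Put
\[
P':=\sum_{j=1}^N\hat p_jB_j+\hat p_0\bar S .
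\]
Given these labels, the observations are independent and $\mu_{\Pb_n}$ has mean
$\mu_{P'}$. Hence
\[
n\,\E\mmd^2(\Pb_n,P')\le\epsilon_N+\tau,\qquad
\epsilon_N:=1-\E K\big((V-V')e_1\big),
\]
where $V,V'$ are drawn independently from the same, uniformly chosen, interval.
The number $\epsilon_N$ does not depend on $\beta$. It tends to zero as
$N\to\infty$, because $K$ and the quantile function of $V$ are continuous.

Put $\underline p:=\min_{j\ge1}\hat p_j$ and
$\eta:=\sum_{j\ge1}(\hat p_j-\underline p)$. Then
\[
\sum_{j\ge1}\hat p_jB_j=N\underline p\,B+\eta\,G
\]
for a probability measure $G\le NB$. We have
$\eta\le2N\max_{j\ge1}|\hat p_j-\E\hat p_j|$, and the variances of the $\hat p_j$
add up to at most $1/n$. So $\E\eta\le2N/\sqrt n$.

Next we approximate $G$ by sampling, as in Maurey's classical argument. By
\eqref{eq:conc}, the empirical law of $N'$ draws from $G$ is within $2/\sqrt{N'}$
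of $G$ in MMD with probability at least $3/4$. Since $G\le NB$, all these draws lie
in a ball of radius $R_0(N,N')$ with probability at least $3/4$. So there is a law
$G'$ with at most $N'$ atoms, all in this ball, such that
$\mmd(G,G')\le2/\sqrt{N'}$.

By Carath\'eodory's theorem, there is a mixture $S'$ of at most $L$ of the sheets
$S_{jh}$ whose height has the same moments up to order $L-1$ as under $\bar S$.
The law
\[
Q^*:=N\underline p\,B+\eta\,G'+\hat p_0S'
\]
has at most $m_0:=1+N'+L$ components. By Lemma~\ref{lem:gap} with $H=mh$, the
quantity $\sqrt n\mmd(\Pb_n,Q^*)$ is bounded by a random variable with mean at
most
\[
\sqrt{\epsilon_N+\tau}+\frac{4N}{\sqrt{N'}}+\sqrt{CC_0}\,(mc_h)^{s/2}.
\]
Choose $N$ and $\tau$ so that the first term is at most $c_0\delta/12$. Then
choose $N'$ so that the second term is at most $c_0\delta/12$. This fixes $m_0$.
For given $m\ge m_0$ and $C_0$, choose $c_h$ so that the third term is at most
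$c_0\delta/12$. By Markov's inequality, statement 1 holds with probability at
least $1-\delta/2$.

For large $n$ we have $c_0/(2\sqrt n)+1/n<c_0/\sqrt n$. So, on the intersection of
the events of Steps 2 and 3, no minimum MMD estimator is accurate. This proves the
theorem. \qed

\medskip
It remains to justify the last claim of Remark~\ref{rem:compact}. For fixed $n$,
add an independent $\Nc(0,\rho^2I_d)$ vector to each observation. The new law
$P^\rho$ belongs to $\Gc_m$ for $\rho\le1$. As $\rho\to0$, the MMD between the two
empirical laws tends to zero, $W(P^\rho,P)\to0$, and each slab in
\eqref{eq:accurate} eventually has mass more than $2p$ under $P^\rho$. So the
conclusion about $\hat P_n$ holds for $P^\rho$ with $\rho$ small, with $c/2$ and
$2\delta$ in place of $c$ and $\delta$.

\subsection{Proof of Theorem~\ref{thm:upper} (upper bound)}\label{app:upper}

We decompose $\sigma:=P-Q$ into scales by Calder\'on's reproducing formula. At
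scale $t$, a component is essentially concentrated on a set of volume
$t^{d-\kappa}$. This allows us to pass from $L^2$ norms to $L^1$ norms.

Choose $\theta\in(0,1)$ with $\theta a>2$, and put
$q:=(1-\theta)/(1-\theta/2)\in(0,1)$. Choose an integer $L\ge1$ with
$(2L-1)q\ge1$ and $2L-2\ge r-d$.

\medskip\noindent\emph{Step 1: decomposition into scales.}
Let $\rho\ne0$ be a smooth radial function, supported in the unit ball, with
$\hat\rho\ge0$. Put $\psi:=(-\Delta)^L(\rho*\varphi)$. Normalize $\rho$ so that
$\int_0^\infty\hat\psi(t\omega)\,\rmd t/t=1$ for $\omega\ne0$. Define $\Phi$ by
\[
\hat\Phi(\omega):=1-\int_0^1\hat\psi(t\omega)\frac{\rmd t}t .
\]
This function is smooth, and it equals $\int_1^\infty\hat\psi(t\omega)\,\rmd t/t$
for $\omega\ne0$. Hence $\Phi$ is a Schwartz function with integral one, and
$0\le\hat\Phi(\omega)\le Ce^{-|\omega|^2/2}$. Moreover,
$\Phi_h=\Phi+\int_h^1\psi_t\,\rmd t/t$.

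Write $\psi=\operatorname{div}\Psi$, where $\Psi:=\chi*\varphi$ and
$\chi:=-\nabla(-\Delta)^{L-1}\rho$. In the definition of $W$ we may assume that
$|f|\le1$. For such $f$, which is $1$-Lipschitz,
\[
\Big|\int f\,\rmd\sigma-\int f\,(\Phi_h*\sigma)\Big|\le Ch,\qquad
\Big|\int f\,(\psi_t*\sigma)\Big|\le t\,\|\Psi_t*\sigma\|_{L^1},
\]
the second bound by integration by parts. Therefore
\begin{equation}\label{eq:calderon}
W(P,Q)\le Ch+\|\Phi*\sigma\|_{L^1}+\int_h^1\|\Psi_t*\sigma\|_{L^1}\,\rmd t .
\end{equation}

\medskip\noindent\emph{Step 2: concentration at each scale.}
We claim that every component $D$, the law of $b+AZ$, satisfies
\begin{equation}\label{eq:sparse}
\int|\Phi*D|^q\le C,\qquad
\int|\Psi_t*D|^q\le C\,t^{(d-\kappa)(1-q)}\quad(0<t\le1).
\end{equation}
The first bound holds because $|\Phi*D(x)|\le C_j(1+|x-b|)^{-j}$ for every $j$.

Consider the second bound in the simplex case. We first show that the support of
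$\chi_t*D$ is covered by $N_t\le Ct^{-\kappa}$ balls of radius $t$. If $A$ has
rank at most $\kappa$, then $D$ is carried by a set of bounded diameter in an
affine subspace of dimension $\kappa$, and this is clear. Otherwise $r\ge d$,
$\kappa=d-1$ and $A$ has rank $d$. The density of $D$ is then a simplex spline
\citep{micchelli1980}. It vanishes outside the convex hull of the images of the
$r+1$ vertices. It is a polynomial of degree at most $r-d$ on each cell of the
arrangement of the hyperplanes spanned by these images. Convolution with $\chi_t$
annihilates such polynomials. So $\chi_t*D$ vanishes at every point that is not
within distance $t$ of both the convex hull and one of these boundedly many
hyperplanes. This gives the covering.

Split $\chi_t*D$ into $N_t$ pieces carried by these balls. Their $L^1$ norms $a_i$
satisfy $\sum_ia_i\le\|\chi\|_{L^1}$. If the $i$-th ball has centre $z_i$, the
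convolution of the $i$-th piece with $\varphi_t$ is bounded by
$Ca_i\varphi_{2t}(\cdot-z_i)$. Since $u\mapsto u^q$ is subadditive and concave,
\[
\int|\Psi_t*D|^q\le Ct^{d(1-q)}\sum_ia_i^q\le C\,(t^dN_t)^{1-q},
\]
which is \eqref{eq:sparse}.

In the Gaussian case, put $\Sigma:=AA^\top+t^2I_d$, with eigenvalues
$\ell_1^2\ge\dots\ge\ell_d^2\ge t^2$. Let $\gamma_\Sigma$ be the density of
$\Nc(b,\Sigma)$. Then
\[
\Psi_t*D=-t^{2L-1}\,\rho_t*\nabla(-\Delta)^{L-1}\gamma_\Sigma .
\]
The derivatives of $\gamma_\Sigma$ of order $2L-1$ are bounded by
$C\ell_d^{-(2L-1)}\gamma_{2\Sigma}$. Since $\rho_t$ is supported in a ball of
radius $t\le\ell_d$, we get
$|\Psi_t*D|\le C(t/\ell_d)^{2L-1}\gamma_{4\Sigma}$. As $(2L-1)q\ge1-q$, this gives
\[
\int|\Psi_t*D|^q\le C\Big(\frac t{\ell_d}\Big)^{(2L-1)q}
\Big(\prod_{i=1}^d\ell_i\Big)^{1-q}
\le C\Big(t\prod_{i=1}^{d-1}\ell_i\Big)^{1-q}.
\]
All $\ell_i$ are bounded, and $\ell_i=t$ for $i>r$. So the last product is at most
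$Ct^{d-1-\kappa}$. This proves \eqref{eq:sparse}.

\medskip\noindent\emph{Step 3: interpolation.}
By subadditivity, \eqref{eq:sparse} also holds for $\sigma$, with the constant
multiplied by $2m$. H\"older's inequality gives
\[
\|g\|_{L^1}\le\|g\|_{L^2}^\theta\Big(\int|g|^q\Big)^{1-\theta/2},
\]
and $(1-q)(1-\theta/2)=\theta/2$. Also
$\|\Psi_t*\sigma\|_{L^2}\le C\|\varphi_t*\sigma\|_{L^2}=Ct^{-d/2}\|\sigma\|_t$.
Put $u:=\sqrt n\mmd(P,Q)$. By \eqref{eq:scale} and \eqref{eq:rough}, for
$t\in[h,1]$,
\[
\|\Psi_t*\sigma\|_{L^1}\le C\big(t^{-\kappa/2}\|\sigma\|_t\big)^\theta
\le C\,u^\theta\,(h/t)^{\theta a/2}.
\]
The bound on $\hat\Phi$ gives
$\|\Phi*\sigma\|_{L^2}\le C\|\varphi*\sigma\|_{L^2}$. In the same way, we get
$\|\Phi*\sigma\|_{L^1}\le Cu^\theta h^{\theta a/2}$. Since $\theta a/2>1$,
\eqref{eq:calderon} yields $W(P,Q)\le Ch(1+u^\theta)\le C'h(1+u)$. \qed

\medskip
If $r<d$, the image of $[0,1]^r$ under an $R$-Lipschitz map has bounded diameter
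and is covered by $Ct^{-r}$ balls of radius $t$. The argument for the simplex case
then proves \eqref{eq:sparse} for every law on this image. This justifies the
claim in Remark~\ref{rem:lipschitz}.

\subsection{Proof of Proposition~\ref{prop:benchmark} (benchmark)}

Split the sample into two halves. With probability $1-O(1/n)$, every component of
$P$ with weight at least $n^{-1/2}$ has its centre within distance $n$ of an
observation in the first half. List all mixtures of at most $m$ laws of the form
$b+AZ$ such that:
\begin{itemize}
\item the weights and the entries of $b$ and $A$ are multiples of $1/n$;
\item the entries of $A$ are at most $R$ in absolute value;
\item each $b$ is within distance $2n$ of an observation in the first half.
\end{itemize}
The list has at most $n^C$ elements. On the event above, dropping the light
components of $P$ and rounding the other parameters gives an element $Q_0$ of the
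list with $W(Q_0,P)\le Cn^{-1/2}$.

For each ordered pair $(Q,Q')$ in the list, choose a function $f$ with $|f|\le1$
that attains $W(Q,Q')$ up to $1/n$. Let $\mathcal F$ be the set of these
functions, and let $\Pb'_n$ be the empirical law of the second half. Let
$\tilde P_n$ minimize $\max_{f\in\mathcal F}|Qf-\Pb_n'f|$ over the list. Then
\[
W(\tilde P_n,Q_0)\le\frac1n+2\max_{f\in\mathcal F}|Q_0f-\Pb'_nf|
\le\frac1n+2W(Q_0,P)+2\max_{f\in\mathcal F}|Pf-\Pb'_nf| .
\]
Given the first half, Hoeffding's inequality shows that the last maximum has mean
at most $C\sqrt{\log n/n}$. On the exceptional event, use $W\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:allkernels} (arbitrary kernels)}
\label{app:allkernels}

Put $\phi(x):=k(x,\cdot)$. If $\phi$ is constant, all four statistics vanish, and
the pair constructed for any other kernel will do. Otherwise, multiply $k$ by a
positive constant and subtract a constant vector from $\phi$. This only rescales
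the statistics. We may thus assume that there are points $x_0,x_1$ such that
$e:=\phi(x_1)-\phi(x_0)$ has norm one, and that $\|\phi\|\le2$ everywhere. The
space $\Hc$ is separable because $k$ is continuous. No constant in this proof
depends on $k$.

\medskip\noindent\emph{Step 1: two stacks of sheets with close embeddings.}
Let $p$ be the density of $Z':=(Z_1,\dots,Z_\kappa)$. For $a\in\R^\kappa$ with
$|a|\le1$, let $S_{a,u}$ be the law of $(Z',0,\dots,0,u+a^\top Z')$. It is a
component. Define the $\Hc$-valued functions
\[
G(z,y):=p(z)\,\phi(z,0,\dots,0,y)\,\mathbf 1\{|y|\le2+|z|\},\qquad
\Gamma(a,u):=\int_{\R^\kappa}G(z,u+a^\top z)\,\rmd z .
\]
Then $G\in L^1\cap L^2$ and $\|G\|_{L^2}\le C$. For $|a|\le1$ and $|u|\le2$,
$\Gamma(a,u)$ is the embedding of $S_{a,u}$. Taking Fourier transforms in the last
variable gives
\[
\hat\Gamma(a,\omega)=\int\hat G(z,\omega)\,e^{i\omega a^\top z}\,\rmd z .
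\]
By Plancherel's theorem in $a$, for almost every $\omega$,
\[
\int_{\R^\kappa}\|\hat\Gamma(a,\omega)\|^2\,\rmd a
=\Big(\frac{2\pi}{|\omega|}\Big)^\kappa
\int_{\R^\kappa}\|\hat G(z,\omega)\|^2\,\rmd z .
\]
We have $|1-e^{i\omega h}|^{2\kappa}\le2^\kappa|\omega h|^\kappa$. Plancherel's
theorem in $u$ therefore gives
\[
\int_{\R^\kappa}\int_\R\Big\|\sum_{j=0}^\kappa(-1)^j\binom\kappa j
\Gamma(a,u+jh)\Big\|^2\rmd u\,\rmd a\le Ch^\kappa .
\]
Let $0<h\le1/\kappa$. By averaging, there are $|a|\le1$ and $u\in[0,1]$ such that
the probability measures
\[
S^+:=2^{1-\kappa}\sum_{j\text{ even}}\binom\kappa jS_{a,u+jh},\qquad
S^-:=2^{1-\kappa}\sum_{j\text{ odd}}\binom\kappa jS_{a,u+jh}
\]
satisfy $\mmd^2(S^+,S^-)\le C_3h^\kappa$, where $C_3$ depends only on $(d,r)$.

\medskip\noindent\emph{Step 2: the two laws.}
Let $\tau\in(0,1/4]$ be chosen later. Put $\eta:=\tau/\sqrt n$, and define $h$ by
$C_3h^\kappa=\eta^2$. Assume that $n\ge4$ is large enough that $h\le1/\kappa$. With
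$P_0:=(\delta_{x_0}+\delta_{x_1})/2$, put
\[
P_1:=(1-\tau)P_0+\tau S^+,\qquad
P_2:=(1-\tau)P_0+\eta(\delta_{x_1}-\delta_{x_0})+\tau S^- .
\]
Each has at most $\kappa/2+3$ components.

The sheets $S_{a,u+jh}$ lie in parallel hyperplanes at distance at least $h/2$
from one another. Let $f$ be the distance to the union of the hyperplanes with $j$
even, truncated at $h/2$. Then $P_2f-P_1f\ge(\tau-\eta)h/2\ge\tau h/4$. Put
$\Delta:=\mu_{P_2}-\mu_{P_1}=\eta e+\tau(\mu_{S^-}-\mu_{S^+})$. From now on we use
only the following strict inequalities:
\begin{equation}\label{eq:open}
P_2f-P_1f>\frac{\tau h}8,\qquad
\Big\|\frac\Delta\eta-e\Big\|<2\tau,\qquad
\tv(P_l,P_0)<3\tau\quad(l=1,2).
\end{equation}
The first gives $W(P_1,P_2)\ge\tau h/8$, which is a constant multiple of
$n^{-1/\kappa}$, and $\tv(P_1,P_2)\ge\tau/4$. All three persist under small
changes of $P_1,P_2$ in total variation. So, by Lemma~\ref{lem:relu}(ii) in the
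simplex case, they also hold for two ReLU generators.

\medskip\noindent\emph{Step 3: the laws of the statistics.}
Let $X$ have law $P_1$ or $P_2$. Couple it with a variable of law $P_0$ from which
it differs with probability at most $3\tau$. By \eqref{eq:open}, this gives
\[
\phi(X)-\mu_{P_1}=\tfrac12\epsilon\,e+\zeta,\qquad
\E\|\zeta\|^2\le C\tau,\qquad
\|\E\zeta\|\le\|\Delta\|\le2\tau/\sqrt n,
\]
where $\epsilon$ is a uniform random sign. Do this independently for all
observations and all simulated points. For each of the three samples, we obtain
\[
\frac1{\sqrt n}\sum_{i=1}^n\big\{\phi(\,\cdot_i)-\mu_{P_1}\big\}
=\tfrac12\Ec\,e+\zeta_n,\qquad\E\|\zeta_n\|^2\le C\tau,
\]
where $\Ec$ is $n^{-1/2}$ times a sum of $n$ independent signs. Denote these
independent sums by $\Ec_0$ for the data and by $\Ec_1,\Ec_2$ for the simulated
samples. We have the identities
\begin{gather*}
T_1=\|\mu_{\Pb_n}-\mu_{P_1}\|^2,\qquad
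T_2=2\langle\Delta,\mu_{\Pb_n}-\mu_{P_1}\rangle-\|\Delta\|^2,\\
(n-1)\hmmd_l=\Big\|\frac1{\sqrt n}\sum_i\{\phi(X_i)-\phi(Y_i^{(l)})\}\Big\|^2
-\frac1n\sum_i\|\phi(X_i)-\phi(Y^{(l)}_i)\|^2 .
\end{gather*}
By the Cauchy--Schwarz inequality, each of the following approximations holds with
an $L^1$ error at most $C(\sqrt\tau+n^{-1/2})$, whether the data come from $P_1$
or from $P_2$:
\begin{align*}
nT_1&\approx\frac{\Ec_0^2}4, &
\frac{\sqrt n}\eta\big(T_2+\|\Delta\|^2\big)&\approx\Ec_0,\\
(n-1)T_3&\approx\frac{(\Ec_0-\Ec_1)^2}4-\frac12, &
(n-1)T_4&\approx\frac{(\Ec_0-\Ec_1)^2-(\Ec_0-\Ec_2)^2}4 .
\end{align*}
The laws of the right-hand sides depend only on $n$. By the central limit theorem,
they converge to four fixed laws with continuous distribution functions. Take
$\tau$ small and $n$ large, depending only on $(d,r,\delta)$. By Markov's
inequality, the distribution function of each left-hand side is then uniformly
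within $\delta/2$ of the corresponding limit, under both hypotheses. Each
left-hand side is an increasing affine function of the statistic, and this
function is the same under both hypotheses. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:tests} (distribution free tests)}
\label{app:tests}

By \eqref{eq:conc}, with probability at least $1-\gamma$ we have
\[
\sqrt n\,|\mmd(\Pb_n,\Mc)-\mmd(P,\Mc)|\le c_\gamma
\]
simultaneously for all models $\Mc$. Both statements on the level follow. On the
same event, the first test rejects if $\sqrt n\mmd(P,\Mc_1)>2c_\gamma$. The second
declares $\Mc_1$ better if $P\in\Mc_1$ and $\sqrt n\mmd(P,\Mc_2)>4c_\gamma$. Apply
Theorem~\ref{thm:upper} with $h=n^{-1/\kappa}$ and $a=\kappa-1/2$, and call its
constant $C'$. For $P\in\Gc_m$ and $\Mc\subset\Gc_m$, the inequality
$\sqrt n\mmd(P,\Mc)\le4c_\gamma$ implies
$W(P,\Mc)\le5C'c_\gamma n^{-1/\kappa}$. So $C=5C'$ suffices. \qed

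\section{ReLU neural network models}\label{app:relu}

An architecture is a finite feedforward network with activation
$x\mapsto\max(x,0)$ and free real weights. Its input $U$ is uniform on $[0,1]^r$.

\begin{lem}\label{lem:relu}
Consider the simplex case.
\begin{enumerate}
\item[(i)] For every architecture $F$ there is an $m$ such that the law of
$F(U;\alpha)$ belongs to $\Gc_m$ whenever $F([0,1]^r;\alpha)$ has diameter at most
$R/\sqrt r$.
\item[(ii)] For every $m$ there is an architecture whose laws approximate every
element of $\Gc_m$ arbitrarily well in total variation.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The activation patterns cut the cube into polytopes on which
$F(\cdot;\alpha)$ is affine. The number of polytopes, and the number of
inequalities that define each, are bounded in terms of the architecture.
Triangulate those with positive volume into boundedly many simplices. Given that
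$U$ lies in one of them, the output has the law of $b+AZ$, where the columns of
$A$ are differences of values of $F(\cdot;\alpha)$. Hence $\|A\|\le R$.

(ii) Let the mixture have weights $w_j>0$ and components $b_j+A_jZ$. Cut $[0,1]$
into intervals $[a_j,a_j+w_j]$. Let
\[
\mathrm{sp}(u):=(u_{(1)},u_{(2)}-u_{(1)},\dots,u_{(r)}-u_{(r-1)})
\]
be the vector of spacings of the ordered coordinates of $u$. Then $\mathrm{sp}(U)$
has the law of $Z$. For $M>0$, put
\begin{align*}
F_j(u)&:=b_j+A_j\,\mathrm{sp}\big((u_1-a_j)/w_j,u_2,\dots,u_r\big),\\
G_j(u)&:=M\max\{0,\min(u_1-a_j,\,a_j+w_j-u_1)\},
\end{align*}
and let $F:=\sum_j\max\{-G_j,\min(F_j,G_j)\}$, coordinate by coordinate. This map
is built from affine maps, minima and maxima in a pattern that depends only on
$(m,d,r)$. So it is computed by a fixed ReLU architecture. If $u_1$ is interior to
the $j$-th interval, then $F(u)=F_j(u)$ for all large $M$. Hence the law of $F(U)$
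converges to the mixture in total variation as $M\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2017)]{arora2017}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma and Y.~Zhang.
Generalization and equilibrium in generative adversarial nets (GANs).
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Ashtiani et~al.(2020)]{ashtiani2020}
H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian and Y.~Plan.
Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via
compression schemes. \emph{Journal of the ACM}, 67(6), 2020.

\bibitem[Bai et~al.(2019)]{bai2019}
Y.~Bai, T.~Ma and A.~Risteski.
Approximability of discriminators implies diversity in GANs.
In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Bounliphone et~al.(2016)]{bounliphone2016}
W.~Bounliphone, E.~Belilovsky, M.~Blaschko, I.~Antonoglou and A.~Gretton.
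A test of relative similarity for model selection in generative models.
In \emph{International Conference on Learning Representations}, 2016.

\bibitem[Briol et~al.(2019)]{briol2019}
F.-X.~Briol, A.~Barp, A.~Duncan and M.~Girolami.
Statistical inference for generative models with maximum mean discrepancy.
arXiv:1906.05944, 2019.

\bibitem[Br\"uck et~al.(2023)]{bruck2023}
F.~Br\"uck, J.-D.~Fermanian and A.~Min.
Distribution free tests for model selection based on maximum mean discrepancy with
estimated parameters. arXiv:2305.07549, 2023.

\bibitem[Ch\'erief-Abdellatif and Alquier(2022)]{cherief2022}
B.-E.~Ch\'erief-Abdellatif and P.~Alquier.
Finite sample properties of parametric MMD estimation: robustness to
misspecification and dependence. \emph{Bernoulli}, 28(1), 2022.

\bibitem[Colasanto et~al.(2026)]{colasanto2026}
F.~Colasanto, M.~Focardi, M.~Fornasier and F.~Mattesini.
Sharp rates of MMD empirical estimation with power kernels.
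arXiv:2605.18497, 2026.

\bibitem[de~Boor(2005)]{deboor2005}
C.~de~Boor. Divided differences.
\emph{Surveys in Approximation Theory}, 1, 2005.

\bibitem[Diakonikolas et~al.(2017)]{diakonikolas2017}
I.~Diakonikolas, D.~Kane and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians
and Gaussian mixtures. In \emph{Foundations of Computer Science}, 2017.

\bibitem[Domingo-Enrich and Mroueh(2021)]{domingo2021}
C.~Domingo-Enrich and Y.~Mroueh.
Separation results between fixed-kernel and feature-learning probability metrics.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Dudley(1969)]{dudley1969}
R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence.
\emph{Annals of Mathematical Statistics}, 40(1), 1969.

\bibitem[Dziugaite et~al.(2015)]{dziugaite2015}
G.~K.~Dziugaite, D.~Roy and Z.~Ghahramani.
Training generative neural networks via maximum mean discrepancy optimization.
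In \emph{Uncertainty in Artificial Intelligence}, 2015.

\bibitem[Fournier and Guillin(2015)]{fournier2015}
N.~Fournier and A.~Guillin.
On the rate of convergence in Wasserstein distance of the empirical measure.
\emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Gretton et~al.(2012)]{gretton2012}
A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola.
A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Heinrich and Kahn(2018)]{heinrich2018}
P.~Heinrich and J.~Kahn.
Strong identifiability and optimal minimax rates for finite mixture estimation.
\emph{Annals of Statistics}, 46(6A), 2018.

\bibitem[Key et~al.(2021)]{key2021}
O.~Key, A.~Gretton, F.-X.~Briol and T.~Fernandez.
Composite goodness-of-fit tests with kernels. arXiv:2111.10275, 2021.

\bibitem[Li et~al.(2017)]{li2017}
C.-L.~Li, W.-C.~Chang, Y.~Cheng, Y.~Yang and B.~P\'oczos.
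MMD GAN: towards deeper understanding of moment matching network.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Li et~al.(2015)]{li2015}
Y.~Li, K.~Swersky and R.~Zemel. Generative moment matching networks.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Micchelli(1980)]{micchelli1980}
C.~A.~Micchelli.
A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines
and Lagrange interpolation.
\emph{Rocky Mountain Journal of Mathematics}, 10(3), 1980.

\bibitem[Natterer(1986)]{natterer1986}
F.~Natterer. \emph{The Mathematics of Computerized Tomography}.
Teubner and Wiley, 1986.

\bibitem[Ramdas et~al.(2015)]{ramdas2015}
A.~Ramdas, S.~J.~Reddi, B.~P\'oczos, A.~Singh and L.~Wasserman.
On the decreasing power of kernel and distance based nonparametric hypothesis
tests in high dimensions.
In \emph{AAAI Conference on Artificial Intelligence}, 2015.

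\bibitem[Schoenberg(1938)]{schoenberg1938}
I.~J.~Schoenberg. Metric spaces and completely monotone functions.
\emph{Annals of Mathematics}, 39(4), 1938.

\bibitem[Vayer and Gribonval(2023)]{vayer2023}
T.~Vayer and R.~Gribonval.
Controlling Wasserstein distances by kernel norms with application to compressive
statistical learning. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Vuong(1989)]{vuong1989}
Q.~H.~Vuong.
Likelihood ratio tests for model selection and non-nested hypotheses.
\emph{Econometrica}, 57(2), 1989.

\bibitem[Wu and Yang(2020)]{wu2020}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Annals of Statistics}, 48(4), 2020.

\bibitem[Yatracos(1985)]{yatracos1985}
Y.~G.~Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13(2), 1985.

\end{thebibliography}
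\end{document}
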